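\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Price of Learning the Best Smoothing Rule on a Code Tree\\
for I.I.D. Sources with Large and Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A letter of a large or infinite alphabet can be predicted digit by digit
along the tree of a prefix code, with one rule (Laplace's, Krichevsky's or
any other) applied to the history of each vertex. The best rule depends on
the source, and a wrong one can cost a constant per digit. We find the price
of learning it, for i.i.d. sources and trees of a fixed degree. Consider
binary codes, a large number $t$ of letters, and mean codeword length at most
$L$, where $3\le L\le\exp(t^{1/18})$. In the worst case over trees, the
minimax excess of the time-averaged redundancy over that of the best rule is
of exact order
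$$\min\{\,t^{-1/3},\ (L/t)^{1/2}(L+\ln t)^{-1/4}\,\}.$$
The alphabet size does not appear, and the upper bound is attained without
knowledge of $t$ or $L$. When $L$ is given, we obtain the same order for the
redundancy of the single letter $x_{t+1}$, up to a power of $\ln(tL)$. We
make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

The oldest rule for predicting a letter from the counts of the earlier
letters is that of Laplace, who added one to every count. When the error is
measured by the Kullback-Leibler divergence, it is also the redundancy of the
corresponding adaptive code. For this reason the choice of the rule has been
studied closely in data compression. For a small alphabet and a long i.i.d.
sample the matter is well understood: Krichevsky \cite{Kr} found the best
constant to add, and Braess and Sauer \cite{BS} found an asymptotically
minimax rule.

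For an infinite alphabet no code works for all sources \cite{Ki,GPM}. Ryabko
and Astola \cite{RA} proposed to start from a prefix code for the letters and
to predict the codeword digit by digit. A small-alphabet rule, which we call
the \emph{core}, is run at every vertex of the code tree. They proved that
with the Laplace core the redundancy tends to 0 for each i.i.d. source of
finite mean codeword length, and they pointed out that any other core can be
used. (A related Bayesian method on infinite trees is given in \cite{Hu}.)

This leaves two questions. The first is which core to use. The minimax theory
of small alphabets does not answer it, because a large tree has many vertices
that are visited only a few times. It is a form of the zero-frequency problem
\cite{WB}, and practical compressors deal with it by learning the rule from
the data \cite{Sh}. The second question is what can be guaranteed for a given
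sample size. The redundancy itself need not tend to 0 uniformly over sources
of bounded mean codeword length, whatever the predictor; see Example 2 in
\cite{HS}.

In this paper both questions are answered by comparison with an expert who
knows the source and chooses the best core for it. The expert's core may be
any function of the history of a vertex, and it may change with time. Let
every inner vertex have $\sigma$ sons, and let the mean codeword length be at
most $L$. We construct a predictor whose redundancy, averaged over $t$
letters, exceeds that of the expert by at most a constant times
\begin{equation}\label{rho}
\rho(t,L)=\min\left\{t^{-\frac1{\sigma+1}},\
\left(\frac{L^\sigma}{t^2\,(L+\ln t)^{\sigma-1}}\right)^{\frac1{\sigma+2}}\right\}.
\end{equation}
This holds for every such tree, finite or infinite, and every i.i.d. source,
provided that $\ln L\le t^{1/(6\sigma+6)}$. The constant depends only on
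$\sigma$. For $L\ge3$ and large $t$ we show that there are trees on which no
predictor has a smaller order of excess. For the redundancy of the single
letter $x_{t+1}$, which is the main criterion of \cite{RA}, we prove the same
lower bound. If $L$ is given, we match it up to a power of $\ln(tL)$.

The closest earlier results concern an alphabet without structure. Orlitsky
and Suresh \cite{OS} compared a predictor with an expert who knows the source
up to a permutation of the letters. Up to logarithms, they obtained an excess
of $t^{-1/2}$ and a lower bound of $t^{-2/3}$, and the latter order was
attained in \cite{HNSW}. See also \cite{ADJOS} for the coding of patterns and
\cite{Mo,FFUS} for recent work on large alphabets. The predictors in these
papers treat all unseen letters alike, whereas a tree predictor can tell them
apart. Moreover, the counts along a path of a tree are strongly dependent. We
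know of no earlier bound of the kind (\ref{rho}) for code trees.

Several of our tools are known. The form of the best core is that of Good
\cite{Go} and Robbins \cite{Ro}. Mixing over a net follows \cite{YB}, and the
nets are built by local approximation of mixtures, in the spirit of
\cite{GV,ADJOS}. For the single letter we use the pseudo-likelihood of Besag
\cite{Be}; a related loss is used for Poisson empirical Bayes in \cite{JPTW}.
We also use exponential weights \cite{Vo,JRT} and, as in \cite{JZ}, the
smoothness of mixtures. Two steps are specific to trees. One is a count of
the vertices at which the probability really branches, which gives
(\ref{rho}). The other is an exact reduction of the prediction of $x_{t+1}$
to learning along the \emph{vertices} instead of along time.

\section{Definitions and Preliminaries}

Let $A$ be a finite or countable alphabet, with a prefix code over the digits
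$1,\dots,\sigma$, where $\sigma\ge2$. The inner vertices of the code tree
$\Gamma$ are the proper prefixes of the codewords. We assume that each of
them has $\sigma$ sons, which can be arranged by adding letters of
probability 0. Logarithms are natural. The symbols $c,C$ denote positive
constants that depend only on $\sigma$ and may change from line to line.

Let $p$ be an i.i.d. source over $A$. For a vertex $v$, let $p_v$ be the
probability that a codeword begins with $v$. The \emph{split} at an inner
vertex with $p_v>0$ is $\theta_v=(p_{v1},\dots,p_{v\sigma})/p_v$. Sums over
$v$ run over such vertices. The mean codeword length is
$L(p)=\sum_vp_v\ge1$. We assume that it is finite, so the entropy
$H(p)\le L(p)\ln\sigma$ is finite too.

A predictor $\gamma$ assigns to each word $x_1\cdots x_s$ non-negative
numbers $\gamma(a|x_1\cdots x_s)$, $a\in A$, with sum at most 1. Its
redundancy at time $s$ and its averaged redundancy are
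$$r^s(p\|\gamma)=E\sum_{a\in A}p(a)\ln\frac{p(a)}{\gamma(a|x_1\cdots x_s)},
\qquad R^t(p\|\gamma)=\frac1t\sum_{s=0}^{t-1}r^s(p\|\gamma).$$
Thus $tR^t$ is the redundancy of the code for $x_1\cdots x_t$. For
non-negative summable functions we write
$D(f\|g)=\sum(f\ln(f/g)-f+g)$. On probability vectors this is the
Kullback-Leibler divergence.

The \emph{history} of $v$ at time $s$ is a word
$y_v^s\in\{0,1,\dots,\sigma\}^s$. Its $j$-th symbol is $i$ if the codeword of
$x_j$ begins with $vi$, and is 0 if that codeword does not begin with $v$. A
\emph{core} is any map $\varphi$ from finite words over
$\{0,\dots,\sigma\}$ to probability vectors on $\{1,\dots,\sigma\}$. It
defines a predictor, also denoted by $\varphi$, which assigns to a letter the
product of the numbers $\varphi(y_v^s)_i$ over the edges $(v,vi)$ of its
path. By the chain rule,
\begin{equation}\label{chain}
r^s(p\|\varphi)=\sum_vp_v\,E\,D(\theta_v\|\varphi(y_v^s)).
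\end{equation}
The predictor of \cite{RA} has $\varphi(y)_i=(n_i+1)/(|n|+\sigma)$, where
$n_i$ is the number of digits $i$ in $y$ and $|n|=n_1+\dots+n_\sigma$. We
compare predictors with
$$r^s_*(p)=\inf_\varphi r^s(p\|\varphi),\qquad
R^t_*(p)=\frac1t\sum_{s=0}^{t-1}r_*^s(p).$$
Here the core is chosen with knowledge of $p$, $\Gamma$ and $s$.

Below, $e_i$ is the $i$-th unit vector, $\theta^n=\prod_i\theta_i^{n_i}$,
and square roots of vectors are taken coordinatewise. We put
$\Lambda=L+\ln t$.

\section{The adaptive core}

An example shows how much depends on the core. Let $\Gamma$ be the complete
binary tree of depth $L$. Let the digits of a codeword be i.i.d., with
probabilities either $(1/3,2/3)$ or $(2/3,1/3)$. For both sources a constant
core is exact, so $r^t_*(p)=0$. Now fix a core in advance, and put
$d=\lceil\log_{3/2}(2t)\rceil$. A vertex of depth at least $d$ is unvisited
with probability at least $1/2$, and the core gives the same answer at all
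unvisited vertices. By (\ref{chain}) and Pinsker's inequality, its redundancy
is at least $(L-d)/36$ for one of the two sources.

In this example there is only one number to learn. In general the object to
be learned is the following. Fix $t$, and let
$\nu_v\in{\mathbb Z}_+^\sigma$ be the vector of counts of the digits
$1,\dots,\sigma$ in $y_v^t$. The \emph{table} of the source is
$$f(n)=\sum_v\Pr(\nu_v=n),\qquad 1\le|n|\le t.$$
It is the expected number of vertices with counts $n$, and
$\|f\|_1\le tL(p)$.

Every non-negative function $g$ on the same set defines a core $\varphi_g$.
Spread the mass $g(n)$ evenly over the words in $\{0,\dots,\sigma\}^t$ with
counts $n$. Let $F_g(y)$ be the resulting mass of the words that begin with
$y$, and put
$$\varphi_g(y)_i=F_g(yi)\Big/\sum_{j=1}^\sigma F_g(yj).$$
If the denominator is 0, or if $y$ has length at least $t$, we take the
uniform vector. For a history of length $t-1$ with counts $n$, this is the
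Good-Turing type formula
\begin{equation}\label{GT}
\varphi_g(n)_i=\frac{(n_i+1)\,g(n+e_i)}{\sum_j(n_j+1)\,g(n+e_j)} .
\end{equation}

Lemma 3 of the Appendix gives a finite family ${\cal G}(t,L)$ of positive
functions that approximates the tables of all trees and all sources with
$L(p)\le L$. Take the families ${\cal G}(2^k,2^l)$ for all integers $k\ge1$,
$l\ge0$ to which that lemma applies. Give each member $g$ a weight $w_g$
proportional to $(k+1)^{-2}(l+1)^{-2}|{\cal G}(2^k,2^l)|^{-1}$, so that the
weights add up to 1. Let $Q_g(x_1\cdots x_s)$ be the product of the
successive predictions of $\varphi_g$ on $\Gamma$, and let
$Q=\sum_gw_gQ_g$. Our first predictor is
$$\gamma_\Gamma(a|x_1\cdots x_s)=Q(x_1\cdots x_sa)/Q(x_1\cdots x_s).$$
It depends on nothing but the tree.

\medskip
\textbf{Theorem 1.} Let $\Gamma$ be any code tree of degree $\sigma$, let
$t\ge2$ and $1\le L\le\exp(t^{1/(6\sigma+6)})$. Then every i.i.d. source with
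$L(p)\le L$ satisfies
$$R^t(p\|\gamma_\Gamma)\le R^t_*(p)+C\rho(t,L).$$

The proof is given in the Appendix.

\medskip
\textbf{Corollary.} For every binary prefix code, every i.i.d. source with
finite $L(p)$, and all sufficiently large $t$,
$$R^t(p\|\gamma_\Gamma)\le R^t_*(p)+C\sqrt{L(p)/t}\;(\ln t)^{-1/4}.$$

\medskip
A bound on the average gives little control at a given moment, so for $r^t$
we use another construction. Let $t$ and $L$ be given, and put
$$T=t+1,\qquad B=\ln\big(2T^3L(T+\sigma)^\sigma\big),\qquad\eta=cB^{-6},$$
where $c$ is the constant of Lemma 5. Take the finite set ${\cal F}(T,L)$ of
tables from Lemma 3. To each of them add the mass $T^{-2}$, spread evenly
over $\{n:|n|=m\}$, for every $m=1,\dots,T$. Let $\varphi_1,\varphi_2,\dots$
be the cores (\ref{GT}) of the resulting functions. For a core that depends
only on the counts, define the leave-one-out loss
$$\ell(\varphi,n)=-\sum_{i:\,n_i>0}n_i\ln\varphi(n-e_i)_i .$$
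For a probability vector $W$, define the combined core
\begin{equation}\label{mean}
\bar\varphi(n)_i=\frac1{Z(n)}\Big(\sum_kW_k\sqrt{\varphi_k(n)_i}\Big)^2,
\end{equation}
where $Z(n)\le1$ is the normalizing constant.

Order the inner vertices by depth, and arbitrarily within each depth. To find
the probability of a letter $a$, append it to $x_1\cdots x_t$, and let
$\nu_v$ be the counts of this word of length $T$. At the vertex $v$ let
$\bar\varphi_v$ be the core (\ref{mean}) with the weights
$$W_k\ \propto\ \exp\Big(-\eta\sum_{u<v}\ell(\varphi_k,\nu_u)\Big).$$
Define $\gamma_{\Gamma,L}(a|x_1\cdots x_t)$ as the product of the numbers
$\bar\varphi_v(\nu_v-e_i)_i$ over the edges $(v,vi)$ of the path of $a$.

This is a legitimate prediction. The vector $\nu_v-e_i$ consists of the
counts of $x_1\cdots x_t$. The counts $\nu_u$ with $u<v$ are the same for all
letters $a$ below $v$. Hence one probability vector is used at each vertex,
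and the predictions add up to at most 1.

\medskip
\textbf{Theorem 2.} Under the assumptions of Theorem 1,
$$r^t(p\|\gamma_{\Gamma,L})\le r^t_*(p)+C\rho(t,L)\ln^{\sigma+7}(tL).$$

The proof is given in the Appendix.

\medskip
\textbf{Comment.} If no bound on $L(p)$ is known, one can use $L=t$ at time
$t$. For each source of finite mean codeword length the excess is then at
most $Ct^{-1/(\sigma+1)}\ln^{\sigma+7}t$ for all large $t$. Both predictors
sum over very large families of cores, and we do not give fast versions of
them.

\section{The price of an unknown core}

The next theorem shows that both regimes in (\ref{rho}) are real, and so is
the logarithm. It applies to all predictors, including those that know the
tree, $t$ and $L$ and are not built from a core.

\medskip
\textbf{Theorem 3.} Let $t\ge t_0(\sigma)$ and $L\ge3$. There is a finite
code tree of degree $\sigma$, depending on $t$ and $L$, on which every
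predictor $\gamma$ satisfies
$$\sup_p\big(R^t(p\|\gamma)-R^t_*(p)\big)\ge c\rho(t,L),\qquad
\sup_p\big(r^t(p\|\gamma)-r^t_*(p)\big)\ge c\rho(t,L).$$
The suprema are over the i.i.d. sources with $L(p)\le L$.

The proof is given in the Appendix.

\medskip
\textbf{Corollary.} If $t\ge t_0(\sigma)$ and
$3\le L\le\exp(t^{1/(6\sigma+6)})$, then
$$c\rho(t,L)\le\sup_\Gamma\ \inf_\gamma\ \sup_{p:\,L(p)\le L}
\big(R^t(p\|\gamma)-R^t_*(p)\big)\le C\rho(t,L),$$
where $\Gamma$ runs over the code trees of degree $\sigma$.

\medskip
\textbf{Comment.} The exponent $1/3$ for binary codes has a simple origin.
However large the tree is, fewer than $t/b$ vertices have two sons with
expected counts of at least $b$. The remaining vertices may be very numerous,
but their expected counts fall into only about $\sqrt{tb}$ classes that can
be told apart. The first kind of vertex is paid for one by one, and the
second class by class. The two costs are equal for $b=t^{1/3}$, and then they
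come to $t^{-1/3}$ per letter.

\section{Appendix}

{\it The proof of Theorem 1.} Three lemmas are needed.

\medskip
\textbf{Lemma 1.} Let $f$ be the table of $p$ for $t$ letters, and let $g>0$.
Then
$$\sum_{s<t}\big(r^s(p\|\varphi_g)-r^s_*(p)\big)\le D(f\|g).$$

{\it Proof.} The law of each history is exchangeable. Hence
$F_f(yi)=\sum_v\Pr(y_v^s=y)\,p_{vi}$ for every word $y$ of length $s<t$ and
every $i\ge1$. Therefore
$$r^s(p\|\varphi)+H(p)=\sum_{y}\sum_{i\ge1}F_f(yi)\ln(1/\varphi(y)_i),$$
where $y$ runs over the words of length $s$. So $\varphi_f$ is optimal, and
the left side in the lemma equals
$$\sum_{y}\Big(\sum_{i\ge1}F_f(yi)\Big)D(\varphi_f(y)\|\varphi_g(y)),$$
where now $y$ runs over the words of length less than $t$. On the other hand,
$D(f\|g)$ is the divergence between the measures $F_f$ and $F_g$ on words of
length $t$. Expand it by the chain rule, revealing at each position first
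whether the symbol is 0 and then its value. All terms are non-negative, and
the displayed terms are among them. $\Box$

\medskip
For a vertex $v$ put $\lambda_0=t(1-p_v)$ and $\lambda_i=tp_{vi}$ for
$i\ge1$. The vector $(t-|\nu_v|,\nu_v)$ is multinomial with parameters $t$
and $\lambda/t$. Let $\alpha_v\ge\beta_v$ be the two largest of
$\lambda_1,\dots,\lambda_\sigma$. The \emph{cell} of $v$ is
$(\lfloor\sqrt{\lambda_0}\rfloor,\dots,\lfloor\sqrt{\lambda_\sigma}\rfloor)$.
We call $v$ \emph{rare} if $tp_v<1$.

\medskip
\textbf{Lemma 2.} (a) For $u,b\ge1$, the conditions $\alpha_v<u$,
$\beta_v<b$ are compatible with at most
$C\min(u,t)^{1/2}b^{(\sigma-1)/2}$ cells.

(b) For each cell there is a set of non-negative functions of $n\ne0$,
depending only on the cell and $t$, which contains all averages of laws of
$\nu_v$ from that cell. Its members are bounded by one function $\chi$ with
$\|\chi\|_1\le C$. For $0<\varepsilon\le1$ it has an $\varepsilon$-net in
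$\|\cdot\|_1$, consisting of non-negative functions, whose size has logarithm
at most $C\ln^{\sigma+1}(2/\varepsilon)$.

(c) If $L(p)\le L$, the contribution of the rare vertices to the table,
divided by $tL$, lies in a fixed set with the same two properties and with
$\chi>0$.

{\it Proof.} (a) Choose the index of the largest son and the cell coordinates
of the other sons, in at most $Cb^{(\sigma-1)/2}$ ways. The smaller of
$\lambda_0,\alpha_v$ is at most $\min(u,t)$, so its cell coordinate has at
most $2\min(u,t)^{1/2}$ values. The larger one is at least $t/(2\sigma)$, and
the choices already made fix it to within $C\sqrt t$. So its cell coordinate
has at most $C$ values.

(b) Fix a point $\lambda^\circ$ of the cell, and let $\lambda^\circ_j$ be its
largest coordinate. Write
$\lambda_i=\lambda_i^\circ+(2\sqrt{\lambda_i^\circ}+1)z_i$ for $i\ne j$, and
$\lambda_j=t-\sum_{i\ne j}\lambda_i$. The cell is covered by real $z$ with
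$|z_i|\le1$. For complex $z$ with $|z_i|\le2$ we have
$|\lambda_i-\lambda_i^\circ|\le C\sqrt{1+\lambda_i^\circ}$ for all $i$,
including $j$. It follows that $|\lambda_i|-{\rm Re}\,\lambda_i\le C$. This
is clear for bounded $\lambda_i^\circ$, and otherwise the difference is at
most $({\rm Im}\,\lambda_i)^2/(2\,{\rm Re}\,\lambda_i)$. Hence the
multinomial law, continued as a polynomial in $z$, has $\|\cdot\|_1$-norm at
most
$$\Big(\sum_i|\lambda_i|/t\Big)^t\le
\exp\sum_i(|\lambda_i|-{\rm Re}\,\lambda_i)\le C .$$
By Cauchy's formula it equals $\sum_\omega z^\omega\psi_\omega$, where
$\omega\in{\mathbb Z}_+^\sigma$ and $\|\psi_\omega\|_1\le C2^{-|\omega|}$.
Take the set of non-negative functions $\sum a_\omega\psi_\omega$ with
$|a_\omega|\le1$, and put $\chi=\sum|\psi_\omega|$. To obtain a net, drop the
terms with $|\omega|>C\ln(2/\varepsilon)$, round the other coefficients to
multiples of $\varepsilon/C$, and take positive parts.

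(c) Put $\chi(n)=1/\prod n_i!$. For a rare vertex and $n\neq0$ we have
$\Pr(\nu_v=n)\le\prod_{i\ge1}\lambda_i^{n_i}/n_i!\le tp_v\chi(n)$. Take the
set of all functions between 0 and $\chi$, and truncate and round as before.
$\Box$

\medskip
We shall use the inequality
\begin{equation}\label{l1}
D(f\|g)\le(1+\ln K)\,\|f-g\|_1\qquad\text{if } f\le Kg,\ K\ge1 .
\end{equation}
It holds because a term of $D$ is at most $g-f$ when $f\le g$, and at most
$(f-g)\ln(f/g)$ otherwise.

\medskip
\textbf{Lemma 3.} Let $t\ge2$, $1\le L\le2\exp(t^{1/(6\sigma+6)})$ and
$\Psi=t\rho(t,L)$. Consider the tables, for $t$ letters, of all trees of
degree $\sigma$ and all sources with $L(p)\le L$.

(a) There is a family ${\cal G}(t,L)$ of at most $e^{C\Psi}$ positive
functions such that each of these tables $f$ has $D(f\|g)\le C\Psi$ for some
$g\in{\cal G}(t,L)$.

(b) There is a set ${\cal F}(t,L)$ of at most $\exp(C\Psi\ln^{\sigma+1}t)$ of
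these tables which is a $(1/t)$-net for all of them in $\|\cdot\|_1$.

{\it Proof.} We divide the non-rare vertices into groups. Suppose that a
group always has at most $K$ vertices, and that they lie in a fixed set of
$S$ cells. Let $K_1,\dots,K_S$ be the numbers of its vertices in these cells.
The \emph{cost} of the group is the logarithm of the number of possible
vectors $(K_1,\dots,K_S)$, plus the largest possible value of
$\sum_i\ln^{\sigma+1}(1+K_i)$. The first summand is at most
$K\ln(1+S/K)+S\ln(1+K/S)$. Using this and H\"older's inequality, we see that
for each fixed $a\in(0,1)$ the cost is at most $C_aK^aS^{1-a}$.

Now let groups $j=0,1,\dots$ have $K\le X2^{-j}$ and $S\le Y2^{jd/2}$. The
two bounds are equal at some real $j_0$. Use a fixed $a<d/(d+2)$ for
$j\le j_0$ and a fixed $a>d/(d+2)$ for $j>j_0$. This gives two geometric
series, so the total cost is at most
\begin{equation}\label{geo}
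C\,X^{d/(d+2)}\,Y^{2/(d+2)}\qquad(1\le d\le\sigma).
\end{equation}

We also need to count the branching vertices. For $b>0$ and an integer
$k\ge0$,
\begin{equation}\label{branch}
\#\{v\text{ of depth at least }k:\ \beta_v\ge b\}\le
\frac tb\,\min\Big(1,\frac L{k+1}\Big).
\end{equation}
Indeed, the inner vertices of depth $k$ have total probability at most
$\min(1,L/(k+1))$. In their subtrees, the vertices $u$ with $tp_u\ge b$ form
a finite forest. Its leaves correspond to disjoint events, so the right side
of (\ref{branch}) bounds their number. A finite forest has at least as many
leaves as vertices with two or more sons.

{\it First grouping.} For $j\ge0$ let group $j$ consist of the vertices with
$2^j\le\beta_v<2^{j+1}$. By (\ref{branch}) and Lemma 2(a), we may apply
(\ref{geo}) with $X=t$, $Y=C\sqrt t$, $d=\sigma-1$. The cost is at most
$Ct^{\sigma/(\sigma+1)}$. The non-rare vertices with $\beta_v<1$ form one
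more group, with $K\le tL$ and $S\le C\sqrt t$. Its cost is at most
$C\sqrt t\ln^{\sigma+1}(2tL)\le Ct^{2/3}$. The total is at most
$Ct^{\sigma/(\sigma+1)}$. If $L>t$, this is at most $C\Psi$.

{\it Second grouping, for $L\le t$.} Put
$$\Psi_2=(tL/\Lambda)^{\sigma/(\sigma+2)}\Lambda^{1/(\sigma+2)},\qquad
k=\lfloor\ln t/(4\ln\sigma)\rfloor .$$
Then $\Psi=\min(t^{\sigma/(\sigma+1)},\Psi_2)$, and
$$\Psi_2/(tL)^{1/3}=\big((tL)^{2/3}/\Lambda\big)^{(\sigma-1)/(\sigma+2)}\ge c.$$
The non-rare vertices of depth less than $k$ form a group with
$K\le t^{1/4}$ and $S\le Ct^{\sigma/2}$. Its cost is at most
$Ct^{1/4}\ln t\le C\Psi_2$.

Among the other vertices, those with $\beta_v<1$ are grouped by the condition
$2^j\le tp_v<2^{j+1}$. Here (\ref{geo}) applies with $X=tL$, $Y=C$, $d=1$,
and it gives $C(tL)^{1/3}\le C\Psi_2$.

A remaining vertex goes to the group $(i,j)$, where
$2^j\le\beta_v<2^{j+1}$ and $i\ge0$ is the least integer with
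$\alpha_v<\Lambda2^{i+j}$. This group has at most $C(tL/\Lambda)2^{-i-j}$
vertices. For $i=0$ this follows from (\ref{branch}), and for $i\ge1$ from
$\sum_v\alpha_v\le tL$. The group lies in at most
$C(\Lambda2^i)^{1/2}2^{j\sigma/2}$ cells. For fixed $i$, formula (\ref{geo})
with $d=\sigma$ gives the cost $C\Psi_22^{-i(\sigma-1)/(\sigma+2)}$. The sum
over $i$ is at most $C\Psi_2$.

Thus one of the groupings, chosen according to $t$ and $L$, has total cost at
most $C\Psi$. Call a non-empty intersection of a group with a cell a
\emph{box}, and let the weight $K_e$ of a box $e$ be its number of vertices.
The rare vertices form one more box, always present, of weight $tL$. There
are at most $e^{C\Psi}$ possible lists of boxes with their weights, and each
list satisfies
$$\sum_e\ln^{\sigma+1}(1+K_e)\le C\Psi .$$
Let $f_e$ be the contribution of the box $e$ to the table. Lemma 2 applies to
$f_e/K_e$, and we write $\chi_e$ for the corresponding bound.

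For (a), use the nets with $\varepsilon=1/K_e$ to choose $\tilde f_e\ge0$
with $\|f_e-\tilde f_e\|_1\le1$. Put $g=\sum_e(\tilde f_e+\chi_e)$. At most
$e^{C\Psi}$ functions $g$ arise in this way. By the log-sum inequality and
(\ref{l1}),
$$D(f\|g)\le\sum_eD(f_e\|\tilde f_e+\chi_e)\le C\sum_e(1+\ln K_e)\le C\Psi.$$

For (b), note that there are at most $C\Psi\le Ct$ boxes. The nets with
$\varepsilon=1/(Ct^2K_e)$ give a $1/(2t)$-net for the tables, of the stated
size. Choose one table from each of its balls that contains one. $\Box$

\medskip
To finish the proof of Theorem 1, choose $t'=2^k\in[t,2t)$ and
$L'=2^l\in[L,2L)$. Let $g\in{\cal G}(t',L')$ correspond, by Lemma 3(a), to
the table $f$ of $p$ for $t'$ letters. We have $Q\ge w_gQ_g$, and the terms
in Lemma 1 are non-negative. Hence
$$t\big(R^t(p\|\gamma_\Gamma)-R^t_*(p)\big)\le\ln(1/w_g)+D(f\|g)
\le Ct'\rho(t',L')+C\ln t\le Ct\rho(t,L).$$
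This proves Theorem 1.

\bigskip
{\it The proof of Theorem 2.} Call a probability measure $\pi$ on the simplex
of splits \emph{regular} if it is at least $(2T^3L)^{-1}$ times the uniform
distribution. Put $G(n)=\int\theta^n\,d\pi$. The core of $\pi$ is the
posterior mean $\varphi(n)_i=G(n+e_i)/G(n)$. We write $\hat\theta=n/|n|$, and
$\hat\theta^n=1$ if $n=0$. The norm $\|\cdot\|$ of a vector is Euclidean.

\medskip
\textbf{Lemma 4.} Let $\pi$ be regular and $|n|\le T$.

(a) $\varphi(n)_i\ge e^{-B}$, and
$\|\sqrt{\varphi(n)}-\sqrt{\hat\theta}\|^2\le B/|n|$ if $n\ne0$.

(b) $0\le\ell(\varphi,n)+\ln\hat\theta^n\le CB^3$.

(c) Let $0<\kappa\le c$. On the set of complex $z$ with
$|z_j|\le\kappa\sqrt{n_j}/B$ for all $j$, the function $\varphi(n+z)_i$ is
analytic in the variables $z_j$ with $n_j>0$, and
$|\varphi(n+z)_i/\varphi(n)_i-1|\le C\kappa$.

{\it Proof.} The integral of $\theta^{n+e_i}$ under the uniform distribution
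is
$$\frac{(\sigma-1)!\,(n_i+1)\prod_jn_j!}{(|n|+\sigma)!}\ge
\frac{\hat\theta^n}{(T+\sigma)^\sigma}.$$
Therefore $\hat\theta^n\ge G(n)\ge G(n+e_i)\ge e^{-B}\hat\theta^n$. This
gives the first claim in (a), and it leaves nothing to prove for $n=0$.

For $n\neq0$ put $U=\ln(\hat\theta^n/\theta^n)=|n|D(\hat\theta\|\theta)$.
Under the posterior given $n$, and also under the posterior given $n+e_i$,
the inequalities above yield
\begin{equation}\label{post}
E\,e^U\le e^B .
\end{equation}
In particular $EU\le B$. The second claim in (a) follows, because
$\|\sqrt\varphi-\sqrt{\hat\theta}\|^2\le D(\hat\theta\|\varphi)\le EU/|n|$ by
convexity.

For $n_j>0$ put $Y_j=\ln(\hat\theta_j/\theta_j)$. Then $U=\sum n_jY_j$, and
$U\ge\sum n_j(Y_j-1+e^{-Y_j})$ because $\sum n_je^{-Y_j}\le|n|$. We use the
elementary inequality
\begin{equation}\label{elem}
x-1+e^{-x}\ge x^2/(2+\max(x,0)).
\end{equation}
It gives
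\begin{equation}\label{Y}
|Y_j|\le\sqrt{2U/n_j}+U/n_j\le2(1+U)/\sqrt{n_j}.
\end{equation}

(b) Let $E$ refer to the posterior given $n$. The quantity in question is the
sum, over $i$ with $n_i>0$, of
$a_i=n_i\ln(\hat\theta_iG(n-e_i)/G(n))$. We have
$a_i\ge n_i\ln Ee^{Y_i}\ge n_iEY_i$, and the first inequality is an equality
for $n_i\ge2$. Since $\sum n_iEY_i=EU\in[0,B]$, it suffices to show that
$a_i-n_iEY_i\le CB^3$. If $\sqrt{n_i}<8B$, this follows from $a_i\le n_iB$
and (\ref{Y}). Otherwise, by (\ref{Y}) and (\ref{post}),
$$a_i-n_iEY_i\le n_iE\big(Y_i^2e^{|Y_i|}\big)\le CB^2Ee^{(1+U)/B}\le CB^2 .$$

(c) Let $n'$ be $n$ or $n+e_i$. Then
$G(n'+z)=G(n')\,\hat\theta^z\,E\exp(-\sum z_jY_j)$, where $E$ refers to the
posterior given $n'$. By (\ref{Y}), the exponent is at most
$2\sigma\kappa(1+U)/B$ in absolute value. By (\ref{post}) and Jensen's
inequality, the expectation differs from 1 by at most $e^{4\sigma\kappa}-1$.
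The factor $\hat\theta^z$ cancels in the ratio that defines $\varphi$.
$\Box$

\medskip
The next lemma is the main step. The loss $\ell$ is a sum of $m$ logarithms,
so the usual argument would need $\eta$ of order $1/m$. We show that the
summands are nearly orthogonal, which allows $\eta=cB^{-6}$.

\medskip
\textbf{Lemma 5.} Let $\varphi_k$ be the cores of finitely many regular
measures, and let $\bar\varphi$ be given by (\ref{mean}) with any weights
$W$. Let $\nu$ be multinomial with $m\le T$ trials and any probability vector
$\theta$. Put $\Delta_k=\ell(\varphi_k,\nu)-\ell(\bar\varphi,\nu)$. If
$\eta=cB^{-6}$ with $c$ small enough, then
$$E\ln\sum_kW_ke^{-\eta\Delta_k}\le\frac1{TL}.$$

{\it Proof.} We may assume that $m\ge1$. Put
$$\delta_k(n)_i=\ln\frac{\bar\varphi(n)_i}{\varphi_k(n)_i},\qquad
h_k(n)=\big\|\sqrt{\bar\varphi(n)}-\sqrt{\varphi_k(n)}\big\| .$$
By Lemma 4(a), $|\delta_k(n)_i|\le B$. Let $\nu$ be the counts of i.i.d.
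digits $X_1,\dots,X_m$, and let $\nu^{(j)}=\nu-e_{X_j}$. Then
$\Delta_k=\sum_j\delta_k(\nu^{(j)})_{X_j}$. Define
$$V_k=m\,E\Big(\sum_i\theta_i\,\delta_k(\nu^{(1)})_i^2+h_k(\nu^{(1)})^2\Big).$$

{\it Step 1: the mean.} For all $n$ and $i$, formula (\ref{mean}) gives
$\sum_kW_ke^{-\delta_k/2}=\sqrt Z$ and $\sum_kW_kh_k^2=2(1-\sqrt Z)$. With
(\ref{elem}) we get
$$\sum_kW_k\delta_k=\sum_kW_k\big(\delta_k-2+2e^{-\delta_k/2}+h_k^2\big)
\ge\sum_kW_k\Big(\frac{\delta_k^2}{4+B}+h_k^2\Big).$$
Hence $\sum_kW_k\Delta_k\ge0$ always, and
\begin{equation}\label{first}
E\sum_kW_k\Delta_k\ge\frac1{4+B}\sum_kW_kV_k .
\end{equation}
By Lemma 4(b), any two of the $\Delta_k$ differ by at most $CB^3$. Therefore
$\Delta_k\ge-CB^3$.

In Steps 2--4 we fix $k$, omit it from the notation, and prove that
\begin{equation}\label{second}
E\Delta^2\le CB^5V+CB^2/(TL).
\end{equation}
Put $\mu(n)=\sum_i\theta_i\delta(n)_i$ and
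$\xi_j=\delta(\nu^{(j)})_{X_j}-\mu(\nu^{(j)})$. Then
$\Delta=\sum_j\mu(\nu^{(j)})+\sum_j\xi_j$.

{\it Step 2: the first sum.} We have
$h^2=\sum\bar\varphi_i(1-e^{-\delta_i/2})^2$ and
$\sum\bar\varphi_i\delta_i=h^2+\sum\bar\varphi_i(\delta_i-2+2e^{-\delta_i/2})$.
Since $|\delta_i|\le B$, termwise comparison gives
$\sum\bar\varphi_i\delta_i^2\le CB^2h^2$ and
$0\le\sum\bar\varphi_i\delta_i\le CBh^2$. Let
$d=\|\sqrt\theta-\sqrt{\bar\varphi}\|$. Write
$\mu=\sum(\theta_i-\bar\varphi_i)\delta_i+\sum\bar\varphi_i\delta_i$ and
apply the Cauchy-Schwarz inequality. This gives
$$\mu^2\le CB^2(d^2+h^2)\Big(\sum_i\theta_i\delta_i^2+h^2\Big).$$
The second bound of Lemma 4(a) holds for $\bar\varphi$ too. Indeed, the
scalar product of $\sqrt{\bar\varphi}$ with $\sqrt{\hat\theta}$ is at least
the average of those of the $\sqrt{\varphi_k}$. For $n=\nu^{(1)}$ and
$m\ge2$, the method of types gives
$\Pr(|n|D(\hat\theta\|\theta)>2B)\le m^\sigma e^{-2B}\le e^{-B}$. So
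$d^2+h^2\le CB/m$ outside an event of probability at most $e^{-B}$. For $m=1$
this bound is trivial. As $|\mu|\le B$, we obtain
$$E\Big(\sum_j\mu(\nu^{(j)})\Big)^2\le m^2E\mu(\nu^{(1)})^2
\le CB^3V+B^2/(TL).$$

{\it Step 3: high differences.} Fix a digit $i$ and put $u(n)=\delta(n)_i$.
Let $r=\lceil B\rceil$ and $\partial_au(n)=u(n+e_a)-u(n)$. We claim that, for
$|n|+r\le T$,
\begin{equation}\label{diff}
|\partial_{a_1}\cdots\partial_{a_r}u(n)|\le
(B+1)\prod_{j=1}^r\frac{CB^2}{\sqrt{1+n_{a_j}}} .
\end{equation}
A relative error of order $\kappa$ remains of that order under square roots,
squares, ratios and sums with positive weights. So, for a small fixed
$\kappa$, Lemma 4(c) shows that $u$ is analytic and bounded by $B+1$ on the
polydisc described there, around any base point of size at most $T$.

Call a coordinate $a$ large if $\kappa\sqrt{n_a}/B\ge2r$. Expand the
differences in the other coordinates. Each of them doubles the number of
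terms, and $2\le CB^2/\sqrt{1+n_a}$ for these coordinates. In each term, the
differences in the large coordinates equal an average of the corresponding
derivative over points of the polydisc of half the radius. By Cauchy's
estimate, each differentiation in the coordinate $a$ contributes a factor of
at most $2rB/(\kappa\sqrt{n_a})$. This proves (\ref{diff}).

Let $m'=m-1$, and regard $u(\nu^{(1)})$ as a function of $m'$ independent
digits. Let $u=\sum_Iu_I$ be its orthogonal (Hoeffding) decomposition, in
which $u_I$ depends on the digits in $I$ and has mean 0 in each of them. Put
$d_*=\lceil C_1B^5\rceil$, where $C_1$ is large. We claim that
\begin{equation}\label{tail}
\sum_{|I|>d_*}Eu_I^2\le(B+1)^2e^{-B}.
\end{equation}
We may assume that $m'>d_*\ge r$. For a set $I_0$ of $r$ positions, the sum
$\sum_{I\supseteq I_0}u_I$ is obtained from $u$ by subtracting the mean in
each position of $I_0$ in turn. So it is the average of
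$\prod_{j=1}^r(\partial_{a_j}-\partial_{b_j})\,u(n)$ over independent digits
$b_j$ with law $\theta$. Here the $a_j$ are the digits in $I_0$, and $n$
counts the other $m'-r$ digits. By (\ref{diff}) and Jensen's inequality,
$$\sum_{I\supseteq I_0}Eu_I^2\le(B+1)^2\,
E\Big(CB^4\sum_a\frac{\theta_a}{1+n_a}\Big)^r .$$
The count $n_a$ is binomial with $m'-r$ trials. The calculation of Lemma 1 in
\cite{RA}, with $r$ factors in place of one, gives
$$E\Big(\frac{\theta_a}{1+n_a}\Big)^r\le
E\,\frac{r!\,\theta_a^r}{(n_a+1)\cdots(n_a+r)}\le\binom{m'}r^{-1}.$$
Summing over $I_0$, we get $\sum_I\binom{|I|}rEu_I^2\le(B+1)^2(CB^4)^r$.
Since $\binom{d_*}r\ge(d_*/r)^r$, this implies (\ref{tail}).

{\it Step 4: the second sum.} The variable $\xi_j$ has mean 0 in $X_j$. So
its decomposition $\xi_j=\sum_I\xi_{j,I}$ involves only sets $I$ that contain
$j$, and
$$E\Big(\sum_j\xi_j\Big)^2=\sum_IE\Big(\sum_{j\in I}\xi_{j,I}\Big)^2
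\le\sum_j\sum_I|I|\,E\xi_{j,I}^2 .$$
The sets with $|I|\le d_*+1$ contribute at most
$(d_*+1)mE\xi_1^2\le(d_*+1)V$. Further,
$\xi_j=\sum_i({\bf 1}\{X_j=i\}-\theta_i)\,\delta(\nu^{(j)})_i$, so by
(\ref{tail}) the other sets contribute at most $m^2(B+1)^2e^{-B}$. Together
with Step 2 this proves (\ref{second}).

Finally, $\eta\Delta_k\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. By
(\ref{first}) and (\ref{second}), the expectation in the lemma is at most
$$\Big(C\eta^2B^5-\frac\eta{4+B}\Big)\sum_kW_kV_k+\frac{C\eta^2B^2}{TL}
\le\frac1{TL}.\qquad\Box$$

We return to the predictor $\gamma_{\Gamma,L}$. On the set $\{|n|=m\}$, a
table is a mixture of multinomial laws with the mixing measure
$\sum_v\Pr(|\nu_v|=m)\,\delta_{\theta_v}$, whose mass is at most $TL$. The
mass added in Section 3 corresponds to $T^{-2}$ times the uniform
distribution on the simplex. After normalization the sum is a regular
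measure. For $|n|=m-1$, its core coincides with (\ref{GT}). So Lemma 5
applies at every vertex.

Let $\nu_v$ be the counts of $x_1\cdots x_T$. They do not depend on which of
the $T$ letters is regarded as the appended one. By exchangeability,
$$T\big(r^t(p\|\gamma_{\Gamma,L})+H(p)\big)=E\sum_v\ell(\bar\varphi_v,\nu_v),$$
and the same identity holds for each fixed core $\varphi_k$. Let $M_v$ be the
logarithm in Lemma 5, computed at the vertex $v$. Only finitely many vertices
are visited, and the normalizing constants of the weights telescope. Thus,
for every $k$,
$$\eta\sum_v\big(\ell(\bar\varphi_v,\nu_v)-\ell(\varphi_k,\nu_v)\big)
\le\ln|{\cal F}(T,L)|+\sum_vM_v .$$
Condition on the counts at the vertices before $v$. Then the weights at $v$
and the number $|\nu_v|$ are fixed, and $\nu_v$ is multinomial with
probability vector $\theta_v$. By Lemma 5,
$EM_v\le\Pr(\nu_v\ne0)/(TL)\le p_v/L$. Since $|M_v|\le\eta B|\nu_v|$, the sum
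and the expectation can be exchanged, and $E\sum_vM_v\le1$. Therefore
$$r^t(p\|\gamma_{\Gamma,L})\le\min_kr^t(p\|\varphi_k)
+\frac{\ln|{\cal F}(T,L)|+1}{\eta T}.$$
By Lemma 3(b), the last term is at most $C\rho(t,L)B^6\ln^{\sigma+1}t$.

Let $f$ be the table of $p$ for $T$ letters. One of the functions $g$ that
define the cores $\varphi_k$ satisfies $\|f-g\|_1\le2/T$. It also satisfies
$g\ge T^{-2}(T+1)^{-\sigma}\ge e^{-B}f$. By Lemma 1 and (\ref{l1}),
$\min_kr^t(p\|\varphi_k)\le r^t_*(p)+2(1+B)/T$. As $B\le C\ln(tL)$, Theorem 2
is proved.

\bigskip
{\it The proof of Theorem 3.} We shall choose, in this order, a large
constant $R$, small constants $\kappa$ and $\kappa_1$, and a large $t_0$.
Until the last paragraph, $c$ and $C$ do not depend on these choices. We may
assume that $L\le\kappa_1t^{\sigma/(\sigma+1)}$. A larger $L$ only enlarges
the class of sources, and it increases $\rho$ by a bounded factor.

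{\it The tree and the sources.} Let $M=\lceil\Lambda\rceil$. Let
$\varepsilon=\sigma^{-d}$ be the largest power of $1/\sigma$ that does not
exceed $L/(12\Lambda)$. Put
$$K_0=(t\varepsilon)^{\sigma/(\sigma+2)}M^{1/(\sigma+2)}\ge ct\rho(t,L).$$
For small $\kappa_1$ and large $t$ we have $M\le\kappa K_0$. Let $J\ge1$ be
the largest power of $\sigma$ with $JM\le\kappa K_0$, and put
$$K=JM,\qquad q=\varepsilon/J,\qquad b=tq/M=t\varepsilon/K .$$
Then $K\ge\kappa K_0/\sigma$, and $b\ge t^{1/(\sigma+2)}$ for large $t$. Also
\begin{equation}\label{sparse}
\frac K{\sqrt M\,b^{\sigma/2}}=\Big(\frac K{K_0}\Big)^{(\sigma+2)/2}\le\kappa .
\end{equation}

The tree begins with a path of $d$ inner vertices. This path leads to the
root of a complete $\sigma$-ary tree with $J$ end vertices. Each end vertex
is the head of a \emph{column}, which is a path of $M$ inner vertices joined
by the digit 1. All other sons are leaves. There are $K$ column vertices and
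at most $d+J$ other inner vertices, which we call \emph{upper}.

The source is chosen at random. At the upper vertices the split is uniform.
At the column vertices the numbers $\theta_{v,i}$, $i\ge2$, are independent
and uniform on $[1/(4\sigma M),1/(2\sigma M)]$, and $\theta_{v,1}$ is the
remainder. Denote the law of such a split by $w$. Column vertices have
$q/2\le p_v\le q$. Since $J\le t$,
$$L(p)\le2+\varepsilon(\log_\sigma J+M)\le2+L/3\le L .$$
We write $\mathbb E$ for the average over the source.

{\it An arbitrary predictor at a time $s\in[t/2,t]$.} Normalize its
prediction, and let $\hat\varphi_v$ be the split of the prediction at $v$. By
the chain rule, the divergence is at least the sum of
$(q/2)(\sqrt{\theta_{v,2}}-\sqrt{\hat\varphi_{v,2}})^2$ over the column
vertices. Fix all independent parameters except $\theta_{v,2}$. Compare two
values of it at the distance $\tau=c_1/(M\sqrt b)$. The divergence between
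the laws of the two samples is at most $CtqM\tau^2=Cc_1^2$. For small $c_1$
their total variation distance is thus at most $1/2$. The square roots of the
two values differ by at least $c\tau\sqrt M$, so the two mean square errors
add up to at least $c\tau^2M$. Averaging over such pairs shows that $v$
contributes at least $cq\tau^2M=cc_1^2/t$. Hence, with $c_0$ depending only
on $\sigma$,
\begin{equation}\label{low}
{\mathbb E}\,r^s(p\|\gamma)\ge c_0K/t .
\end{equation}

{\it A good core at a time $s\in[t/2,t]$.} To a column vertex assign the
point
$$z_v=\Big(p_v\sqrt{t/q},\ p_{v2}\sqrt{tM/q},\ \dots,\
p_{v\sigma}\sqrt{tM/q}\Big).$$
For a history with counts $n$, define $\hat z$ by replacing $p_v$ with
$|n|/s$ and $p_{vi}$ with $n_i/s$. The binomial moments give
$E\|\hat z-z_v\|^4\le C$ at the vertex $v$. For any two column vertices,
\begin{equation}\label{dist}
p_vD(\theta_v\|\theta_u)\le CqM\sum_{i\ge2}(\theta_{v,i}-\theta_{u,i})^2
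\le C\|z_v-z_u\|^2/t .
\end{equation}
The first inequality bounds $D$ by $\chi^2$. The second follows from
$p_v(\theta_{v,i}-\theta_{u,i})=(p_{vi}-p_{ui})+\theta_{u,i}(p_u-p_v)$.

Consider the following core, which depends on $p$. If $n_1\le3|n|/4$, it
returns the uniform vector. Otherwise it returns $\theta_u$, where $z_u$ is
the point nearest to $\hat z$. By the Chernoff bound, an upper vertex is
taken for a column vertex, or conversely, with probability at most
$Ce^{-cb}$. These errors add at most $CLe^{-cb}\ln(4\sigma M)=o(1/t)$ to
(\ref{chain}).

Call a column vertex $v$ \emph{isolated} if $\|z_u-z_v\|>R$ for all
$u\ne v$. The nearest point satisfies $\|z_u-z_v\|\le2\|\hat z-z_v\|$. So
$E\|z_u-z_v\|^2\le C$ for every column vertex. For an isolated one,
$u\ne v$ forces $\|\hat z-z_v\|\ge R/2$, and the bound improves to $C/R^2$.
By (\ref{dist}),
\begin{equation}\label{up}
r^s_*(p)\le\frac Ct\Big(\frac K{R^2}+\#\{\text{non-isolated vertices}\}\Big)+o(1/t).
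\end{equation}

It remains to count close pairs. Let $v$ be a column vertex other than a
head, and let $v'$ be its father. Consider the column vertices $u\ne v$ that
are not below $v$. Condition on the splits at all column vertices other than
$v'$, $v$ and the descendants of $v$. This fixes all the $p_u$, and within
one column they are at least $cq/M$ apart. The variable
$p_v=p_{v'}\theta_{v',1}$ lies in an interval of length at most $q/M$ and has
density at most $CM/q$. So, for any $\omega>0$, the expected number of these
$u$ with $|p_u-p_v|\le\omega$ is at most $CJ\omega M/q$. For
$\omega=R\sqrt{q/t}$ this equals $CRK/\sqrt{bM}$.

Now condition also on $\theta_{v'}$, which fixes $p_v$ and all the $z_u$. The
last $\sigma-1$ coordinates of $z_v$ are independent and uniform on intervals
of length at least $c\sqrt b$. By (\ref{sparse}), the expected number of
these $u$ with $\|z_u-z_v\|\le R$ is at most $CR^\sigma\kappa$. Every pair of
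column vertices, except a pair of two heads, arises in this way. So the
expected number of non-isolated vertices is at most
$K/M+CR^\sigma\kappa K$.

Recall that $M\ge\ln t$. Choose $R$ large, then $\kappa$ small, then $t_0$
large. By (\ref{low}) and (\ref{up}),
\begin{equation}\label{gap}
{\mathbb E}\big(r^s(p\|\gamma)-r^s_*(p)\big)\ge\frac{c_0K}{2t},
\qquad t/2\le s\le t .
\end{equation}

{\it The first $\lceil t/2\rceil$ letters.} Let $\nu_v$ be their counts. The
$\mathbb E$-average of the total redundancy on these letters is smallest for
the Bayes mixture, which is
$$\prod_{v\ \rm column}\int\theta^{\nu_v}dw\ \prod_{v\ \rm upper}\sigma^{-|\nu_v|}.$$
Let $\tilde w$ be the prior that is $w$ with probability $1-1/M$ and the
uniform split with probability $1/M$. The core given by the posterior mean
under $\tilde w$ assigns the probability $\prod_v\int\theta^{\nu_v}d\tilde w$
to the same word. This is at least $(1-1/M)^KM^{-(d+J)}$ times the Bayes
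mixture. Since $d\le C\ln M$,
\begin{equation}\label{early}
\sum_{s<t/2}{\mathbb E}\big(r^s(p\|\gamma)-r^s_*(p)\big)
\ge-2J-(d+J)\ln M=-o(K).
\end{equation}

All the constants are now fixed, and $K\ge ct\rho(t,L)$. Inequality
(\ref{gap}) with $s=t$ gives the claim for $r^t$. Adding (\ref{gap}) over
$t/2\le s<t$ to (\ref{early}) gives the claim for $R^t$. This proves
Theorem 3.

\end{document}
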